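\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\fbox{}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{On Nonlinear Sparse Checks: \\
Beating Gallager's Bound at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code is called {\em $k$-local} if it is the solution set of
constraints, linear or not, each involving at most $k$ code symbols.
We ask whether the known penalties of sparse parity check matrices are
due to sparsity or to linearity. There are three main results.
(i) On the binary symmetric channel with crossover probability
$\epsilon \to 0$, and for any fixed $\gamma>0$, nonlinear constraints of
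width $k=o(1/\epsilon)$ allow reliable communication with redundancy
$(1+\gamma)h(\epsilon)$. By Gallager's bound, linear codes of the same
width need a redundancy that is larger by an unbounded factor.
(ii) As the alphabet grows, constraints on {\em pairs} of symbols
approach the Singleton bound and the undetected error exponent of the
dense ensemble. Linear codes of bounded row weight do neither.
(iii) For binary codes at fixed $\epsilon$, every $k$-local code has a
gap to capacity of at least $(1-h(\epsilon))^k/k$. At rate $R$ with
$\epsilon>(1-R)/2$, the least possible loss in the undetected error
exponent is $(1-2\epsilon)^{k+o(k)}$ as $k\to\infty$, for linear and
nonlinear codes alike.
\end{abstract}

\section{Introduction}

A sparse parity check matrix is cheap to evaluate, but sparsity has a
price. For error detection, Wadayama \cite{W} computed the exponent of
the average undetected error probability of a sparse ensemble. He
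observed that it falls short of the exponent of the dense ensemble,
although the two are close on a very noisy channel. For error
correction, Gallager \cite{Gal} proved that no linear code with bounded
row weight reaches the capacity of the binary symmetric channel (BSC).
His bound was extended to other channels and to average row weight in
\cite{BKLM,SU}. It can be avoided by adding state bits that are not
transmitted \cite{PSU}. Here all constraints act on transmitted symbols.

These analyses use linearity throughout. A receiver, however, can test
any condition on $k$ symbols, and not only their parity. It is therefore
natural to ask whether the penalties remain when the checks are
arbitrary. One may expect that they do, since parity is the most
noise-sensitive Boolean function of $k$ bits.

In this paper it is shown that Gallager's bound does not extend to
nonlinear checks. Put $L=\ln(1/\epsilon)$ and fix $0<\gamma\le1$. To
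communicate reliably over the BSC with redundancy $(1+\gamma)h(\epsilon)$,
a linear code needs checks of width greater than $0.11/\epsilon$.
Theorem \ref{th:bsc} shows that, as $\epsilon\to0$, nonlinear checks of
width
\[
O\!\left(\frac1\epsilon\sqrt{\frac{\ln L}{L}}\right)
\]
suffice. At that width, linear codes need
$\Omega(\sqrt L/(\ln L)^{3/2})$ times as much redundancy. Over large
alphabets the contrast appears at every fixed rate, and for error
detection as well: checks of width two come arbitrarily close to the
Singleton bound (Theorem \ref{th:pair}).

We also prove converses for binary codes with arbitrary checks.
Theorem \ref{th:ue} shows that, for $\epsilon>(1-R)/2$ and large $k$,
nonlinearity can reduce the loss in the undetected error exponent by at
most a factor $O(k)$. Theorem \ref{th:gap} gives a gap to capacity for
all $k$-local codes. Our results concern the width of the checks. We do
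not give efficient decoders, and the advantage in Theorem \ref{th:bsc} is
asymptotic: with our constants it requires extremely small $\epsilon$.

The constructions replace one wide linear check by many prescribed inner
products. The convexity argument behind this is Behrend's \cite{Beh}. It
underlies the graphs of Ruzsa and Szemer\'edi \cite{RS}, and Vrana and
Christandl \cite{VC} used a related quadratic form to impose linear
equations by local operations. We are not aware of an earlier use of it
to beat the bounds for sparse-graph codes. The converses use the random
ordering argument of Paturi, Pudl\'ak and Zane \cite{PPZ}. The closest
earlier converse is due to Mazumdar \cite{Maz}, who obtained the gap
$(1-h(\epsilon))^k/k$ for locally recoverable codes with fixed recovery
sets. A $k$-local code need not have such sets.

\section{Local codes}

\subsection{Notation}

The entropy $H(\cdot)$, the binary entropy function $h(\cdot)$ and $\log$
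are in base 2. The BSC has crossover probability $0<\epsilon<1/2$, and
\[
\rho\defeq1-2\epsilon,\qquad L\defeq\ln(1/\epsilon).
\]
The rate of a code $C$ of length $n$ over $q$ symbols is
$R=(\log_q|C|)/n$, and its redundancy is $1-R$. The transmitted word
$\ve X$ is uniform on $C$, and $\ve Y$ is the received word. The
undetected error probability is
\[
P_U(C)\defeq Pr[\ve Y\in C,\ \ve Y\ne\ve X].
\]

\begin{definition}
A {\em constraint} consists of a set of coordinates, called its scope,
and a set of allowed patterns on the scope. Its {\em width} is the size
of the scope. A nonempty code is {\em $k$-local} if it is the set of all
words satisfying some family of constraints of width at most $k$.
\hfill\qed
\end{definition}

A linear code is $k$-local if it has a parity check matrix with row
weights at most $k$. We then say that it has row weight $k$.

A sequence of codes with $n\to\infty$ is {\em reliable} if the average
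block error probability of the optimal decoder tends to 0. Let
$R_k(\epsilon)$ be the supremum of the limiting rates of reliable
sequences of binary $k$-local codes on the BSC. Define
$R_k^{\rm lin}(\epsilon)$ in the same way for linear codes of row weight
$k$. A {\em fiber} of a map is the preimage of one of its values.

\subsection{Bounds for linear checks}

We recall the two standard bounds with which our codes are compared.

\begin{lemma}[Gallager \cite{Gal}]\label{lem:gal}
\begin{equation}\label{eq:gal}
1-R_k^{\rm lin}(\epsilon)\ge\frac{h(\epsilon)}{h((1-\rho^k)/2)}.
\end{equation}
(Proof) Choose $m=n-\log|C|$ independent rows of weight at most $k$. By
Fano's inequality, the error vector has entropy $o(n)$ given its
syndrome. Each syndrome bit has entropy at most $h((1-\rho^k)/2)$. Hence
$nh(\epsilon)\le m\,h((1-\rho^k)/2)+o(n)$. \hfill\qed
\end{lemma}

Since $(1-\rho^k)/2\le k\epsilon$ and $h(0.11)<1/2$, a linear code with
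redundancy at most $2h(\epsilon)$ needs $k>0.11/\epsilon$.

\begin{lemma}\label{lem:lindist}
Fix $k$ and $0<R<1$. Over any finite field, a linear code with row weight
$k$ and rate at least $R$ has minimum distance $d$ with
\[
d/n\le(1-R)(1-R^k)+o(1).
\]
(Proof) Take a basis of $m\le(1-R)n$ rows of weight at most $k$. Any
$d-1$ columns are independent. Thus $d-1\le m$, and every set of $d-1$
coordinates meets the supports of at least $d-1$ rows. A random set of
this size misses a given row with probability at least $R^k-o(1)$.
Averaging gives the claim. \hfill\qed
\end{lemma}

\subsection{Checks that exclude very small differences}

The next lemma is a quantitative form of a familiar property of
Gallager's regular ensemble.

\begin{lemma}\label{lem:part}
Let $K\ge2$ divide $n$. Take four independent uniformly random partitions
of the coordinates into parts of size $K$. With probability greater than
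$1/2$, every nonempty set of at most $n/(16K^2)$ coordinates meets some
part in exactly one point. \\
(Proof) A set of size $t$ that meets no part exactly once lies, in each
partition, within $\lfloor t/2\rfloor$ parts. For one partition this has
probability at most
\[
\left(\frac{2en}{Kt}\right)^{t/2}\left(\frac{Kt}{2n}\right)^{t}
=\left(\frac{eKt}{2n}\right)^{t/2}.
\]
Raising this to the fourth power and multiplying by
$\binom nt\le(en/t)^t$ gives $(e^3K^2t/4n)^t\le(e^3/64)^t$. The sum over
$t\ge1$ is less than $1/2$. \hfill\qed
\end{lemma}

\section{Nonlinear checks that outperform linear checks}

\subsection{Splitting a wide check}

Suppose that some coordinates of a word $\ve x$ are divided into $K$
{\em segments}. Let
\[
\ve y_j(\ve x)\in\{0,\ldots,M-1\}^d,\qquad j=1,\ldots,K,
\]
be any function of the $j$-th segment. Prescribing
$\sum_j\ve y_j \bmod M$ is a check that involves all $K$ segments. We
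define the {\em signature} of $\ve x$ for this check as the pair
$(\ve s,G)$, where
\[
\ve s\defeq\sum_{j=1}^K\ve y_j(\ve x),\qquad
G_{jl}\defeq\langle\ve y_j(\ve x),\ve y_l(\ve x)\rangle .
\]
Both are computed over the integers.

\begin{lemma}\label{lem:gram}
The signature determines $\sum_j\ve y_j\bmod M$ and takes at most
\begin{equation}\label{eq:count}
(KM)^d(dM^2)^{K^2}
\end{equation}
values. Each fiber is defined by $K(K+1)/2$ constraints, one on each
segment and one on each pair of segments. \\
(Proof) The first claim is clear. Each entry of $\ve s$ takes at most
$KM$ values, and each entry of $G$ takes at most $dM^2$ values.

Fix an attained value $(\ve s,G)$. For a word $\ve x'$ put
$\ve y'_j=\ve y_j(\ve x')$, and impose
\begin{equation}\label{eq:cons}
\langle\ve y'_j,\ve y'_l\rangle=G_{jl},\qquad
\langle\ve y'_j,\ve s\rangle=\sum_{l=1}^K G_{jl}
\end{equation}
for all $j,l$. The two conditions that involve segment $j$ alone count as
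one constraint. Every word in the fiber satisfies (\ref{eq:cons}).
Conversely, suppose that (\ref{eq:cons}) holds. Let
$\ve s'=\sum_j\ve y'_j$ and $S=\sum_{j,l}G_{jl}$. Then
$\|\ve s\|^2$, $\|\ve s'\|^2$ and $\langle\ve s',\ve s\rangle$ all equal
$S$. Therefore $\|\ve s'-\ve s\|^2=0$, and $\ve x'$ lies in the fiber.
\hfill\qed
\end{lemma}

\begin{remark}
The wide check costs $d\log M$ bits of redundancy. Prescribing the
signature costs at most $d\log K+K^2\log(dM^2)$ bits more. The extra cost
is relatively small when $\log M\gg\log K$ and
$d\log M\gg K^2\log(dM^2)$. In that range, almost all of the redundancy
is carried by the equation $\ve s'=\ve s$, which follows from the narrow
constraints but is not one of them. A linear code has no analogue of
this, because its redundancy is the rank of its checks. \hfill\qed
\end{remark}

\subsection{The binary symmetric channel}

The following theorem is the main result of this paper.

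\begin{theorem}\label{th:bsc}
For every $0<\gamma\le1$ there is an $\epsilon_0>0$ with the following
property. For each $\epsilon<\epsilon_0$ there is an integer
\begin{equation}\label{eq:width}
k\le\frac{2000}{\gamma^2\epsilon}\sqrt{\frac{\ln L}{L}}
\end{equation}
such that
\[
R_k(\epsilon)\ge1-(1+\gamma)h(\epsilon).
\]
In the codes attaining this rate, each coordinate takes part in
$O(\sqrt{L/\ln L})$ constraints. \\
(Proof) See Appendix. \hfill\qed
\end{theorem}

\begin{corollary}
Fix $\gamma$, and let $k$ be as in Theorem \ref{th:bsc}. As
$\epsilon\to0$,
\[
\frac{1-R_k^{\rm lin}(\epsilon)}{1-R_k(\epsilon)}
=\Omega\!\left(\frac{\sqrt L}{(\ln L)^{3/2}}\right).
\]
In particular, the bound (\ref{eq:gal}) is false for nonlinear codes,
even up to a constant factor. \\
(Proof) By (\ref{eq:width}), $k\epsilon\to0$ and
$h(k\epsilon)=O((\ln L)^{3/2}/\sqrt L)$. Lemma \ref{lem:gal} gives
$1-R_k^{\rm lin}\ge h(\epsilon)/h(k\epsilon)$, while
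$1-R_k\le2h(\epsilon)$. \hfill\qed
\end{corollary}

\subsection{Large alphabets}

We next consider the $q$-ary symmetric channel. It changes each symbol
with probability $\epsilon$, to one of the other $q-1$ symbols chosen
uniformly.

\begin{theorem}\label{th:pair}
Fix $0<R<1$ and $0<\gamma<1-R$. For every sufficiently large $q$ and
infinitely many $n$, there is a $q$-ary 2-local code with $O(n)$
constraints, rate at least $R$, and minimum distance greater than
$(1-R-\gamma)n$. \\
(Proof) Put $\delta=1-R-\gamma$. Choose $0<\xi<1/4$ such that
\begin{equation}\label{eq:xi}
(1+\xi)\left(4\xi+\frac{(1+\xi)\delta}{1-2\xi}\right)<1-R.
\end{equation}
Choose $K\ge1/\xi$ with $(1-\delta)^K\le\xi$, and a prime
$M\ge K^{1/\xi}$. Set $\tau_0=1/(16K^2)$ and
$D=\lceil(\xi\tau_0)^{-2}\rceil$. These constants do not depend on $q$ or
$n$. Let $K$ divide $n$, let $\ell=\lceil\log_Mq\rceil$, and identify the
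alphabet with a subset of $F_M^\ell$.

We use two kinds of wide checks. The first kind consists of the sums
$\sum_{i\in B}x_i\in F_M^\ell$, where $B$ runs over the $4n/K$ parts of
four partitions as in Lemma \ref{lem:part}. No nonzero vector of weight
at most $\tau_0n$ makes all these sums vanish.

For the second kind, choose $Dn$ sets independently, each formed by $K$
uniform draws of a coordinate. Let $S$ have size $\tau n$, where
$\tau_0<\tau\le\delta$. By concavity, a chosen set meets $S$ with
probability
\[
1-(1-\tau)^K\ge(1-\xi)\tau/\delta .
\]
By Hoeffding's inequality, the fraction of chosen sets meeting $S$ is
below $(1-2\xi)\tau/\delta$ with probability at most
$\exp(-2\xi^2\tau_0^2Dn)\le e^{-2n}$. There are at most $2^n$ sets $S$,
so we can fix a choice for which this happens for no $S$. Put
\[
d=\left\lceil\frac{(1+\xi)\delta\ell}{(1-2\xi)D}\right\rceil .
\]
To each chosen set $B$ attach the check
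$\sum_{i\in B}A_{B,i}x_i\in F_M^d$, with independent uniform
$d\times\ell$ matrices $A_{B,i}$. A vector with support $S$ makes all
these checks vanish with probability at most $M^{-(1+\xi)\ell\tau n}$.
There are at most $M^{\ell\tau n}$ vectors with support $S$. The union
bound over all $S$ is therefore at most $2^nM^{-\xi\ell\tau_0n}$, which
is less than 1 for large $q$. Hence we can fix the matrices so that
distinct words with the same values of all wide checks are at distance
greater than $\delta n$.

Now apply Lemma \ref{lem:gram} to each wide check, with single symbols as
segments. Every fiber of the collection of all signatures is 2-local,
with $O(n)$ constraints, and has minimum distance greater than
$\delta n$. By (\ref{eq:count}) and $\log K\le\xi\log M$, the logarithm
of the number of fibers, divided by $n$, is at most
\[
(1+\xi)\left(\frac{4\ell}{K}+Dd\right)\log M+O(\log\ell).
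\]
By (\ref{eq:xi}), this is less than $(1-R)\log q$ for large $q$. The
largest fiber therefore has rate at least $R$. \hfill\qed
\end{theorem}

The dense random linear ensemble of rate $R$ has average undetected error
probability about $q^{-(1-R)n}$. Pairwise checks approach this exponent.

\begin{corollary}
Fix $\epsilon$. The codes of Theorem \ref{th:pair} satisfy
\[
\frac1n\log_qP_U\le-(1-R)+\gamma+\frac1{\log q}+o(1).
\]
For fixed $k$, every linear code over $F_q$ with row weight $k$ and rate
at least $R$ satisfies
\[
\frac1n\log_qP_U\ge-(1-R)(1-R^k)+\log_q(\epsilon(1-\epsilon))-o(1).
\]
(Proof) Let $d$ be the minimum distance. By the Singleton bound, at most
$q^{t-d+1}$ codewords agree with $\ve X$ outside a given set of $t\ge d$
coordinates. Thus
\[
P_U\le\sum_{t\ge d}\binom nt q^{t-d+1}
\left(\frac{\epsilon}{q-1}\right)^t(1-\epsilon)^{n-t}\le2^nq^{1-d}.
\]
For a linear code, one word of weight $d$ gives
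$P_U\ge q^{-d}(\epsilon(1-\epsilon))^n$, and Lemma \ref{lem:lindist}
applies. \hfill\qed
\end{corollary}

\section{Limits on binary local codes}

We now bound what nonlinear checks can gain over the binary alphabet.
Unless stated otherwise, the number of constraints is unrestricted.

\subsection{Protected coordinates}

Coordinate $i$ is {\em protected} in a codeword $\ve x$ if flipping it
gives a word outside $C$. Let $I$ be the expected number of protected
coordinates of $\ve X$. Put $m\defeq n-\log|C|$. For a set $A$ of
coordinates, put
\[
d_A\defeq|A|-H(\ve X_A).
\]
The next lemma adapts the argument of \cite{PPZ}.

\begin{lemma}\label{lem:ppz}
Let $C$ be a binary $k$-local code. Then $I\ge m$. If $A$ contains each
coordinate independently with probability $p$, then
\[
E[d_A]\ge p^kI/k.
\]
(Proof) Given all other coordinates, $X_i$ is determined if $i$ is
protected, and is uniform otherwise. Hence
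\[
n-I=\sum_iH(X_i\mid X_j,\ j\ne i)\le H(\ve X)=n-m.
\]

Give the coordinates independent uniform times $t_i\in[0,1]$, and let
$A=\{i:t_i\le p\}$. Expand $d_A$ by the chain rule in order of time. The
term of $i\in A$ is at least the probability that the earlier coordinates
determine $X_i$. Suppose that $i$ is protected in $\ve x$. Fix the scope
$B\ni i$ of a constraint that is violated by flipping $i$. Every codeword
that agrees with $\ve x$ on $B\setminus\{i\}$ also agrees with it at $i$.
The probability that $t_i\le p$ and that $i$ is last in $B$ equals
$p^{|B|}/|B|\ge p^k/k$. Sum over $i$ and average over $\ve x$.
\hfill\qed
\end{lemma}

\subsection{Undetected error probability}

Let $T_k(R,\epsilon)$ be the infimum of $\liminf\frac1n\log P_U$ over all
sequences of binary $k$-local codes with rate at least $R$, where
$0<R<1$. We use the sign convention of \cite{W}, in which the dense
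ensemble has exponent $-(1-R)$.

\begin{theorem}\label{th:ue}
Every binary $k$-local code satisfies
\begin{equation}\label{eq:ue}
P_U\ge2^{-m(1-\rho^k/k)}-(1-\epsilon)^n.
\end{equation}
If $(1-R)/2<\epsilon<1/2$, then
\begin{equation}\label{eq:exp}
(1-R)\frac{\rho^k}{k}\le T_k(R,\epsilon)+(1-R)\le O(\rho^k).
\end{equation}
The lower bound in (\ref{eq:exp}) holds for all $k$. The upper bound
holds as $k\to\infty$ with $R$ and $\epsilon$ fixed, and is attained by
linear codes. \\
(Proof) We express $P_U$ through subcubes, as in the method of binomial
moments \cite{AB}. The BSC keeps each coordinate with probability $\rho$
and replaces the others by uniform bits. Let $A$ be the set kept, and put
$s=n-|A|$.

Given $A$, let $N$ be the number of codewords that agree with $\ve X$ on
$A$. Then $E[\log N]=H(\ve X\mid\ve X_A)=s-m+d_A$. An undetected error
has conditional probability $2^{-s}(E[N]-1)$. By Jensen's inequality,
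\begin{equation}\label{eq:sub}
P_U\ge E\left[2^{-m+d_A}-2^{-s}\right],
\end{equation}
and the expression in brackets is always nonnegative. Now
$E[2^{-s}]=(1-\epsilon)^n$, and Lemma \ref{lem:ppz} gives
$E[d_A]\ge m\rho^k/k$. A second use of Jensen's inequality proves
(\ref{eq:ue}).

Suppose that $2\epsilon>1-R$. The event ${\cal E}=\{s\ge(1-R)n+1\}$ fails
with exponentially small probability. On ${\cal E}$, the bracket in
(\ref{eq:sub}) is at least $2^{-m+d_A-1}$. Since $0\le d_A\le n$, we have
$E[d_A\mid{\cal E}]\ge m\rho^k/k-o(1)$. Therefore
\[
P_U\ge(1/2-o(1))\,2^{-m(1-\rho^k/k)}.
\]
Since $m\le(1-R)n$, this gives the lower bound in (\ref{eq:exp}). The
upper bound is proved in the Appendix. \hfill\qed
\end{theorem}

\subsection{Gap to capacity}

Put $\phi(u)\defeq1-h((1-u)/2)$. This function is convex and increasing
on $[0,1]$, and $\phi(u)\ge u^2/(2\ln2)$.

\begin{theorem}\label{th:gap}
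Consider a reliable sequence of binary $k$-local codes on the BSC, with
limiting rate $R$. Then
\begin{equation}\label{eq:gap1}
1-h(\epsilon)-R\ge(1-h(\epsilon))^k/k.
\end{equation}
If a coordinate takes part in at most $\Delta$ constraints on average,
then also
\begin{equation}\label{eq:gap2}
1-h(\epsilon)-R\ge\phi(\rho^k/\Delta)/k.
\end{equation}
(Proof) Let $P_e$ be the block error probability. By Fano's inequality,
\begin{equation}\label{eq:fano}
n-H(\ve Y)\le n(1-h(\epsilon)-R)+o(n).
\end{equation}
If $i$ is not protected, even a decoder that knows all other transmitted
bits errs on $X_i$ with probability at least $\epsilon$. So each
coordinate is protected with probability at least
$1-P_e/\epsilon=1-o(1)$.

Put $p=1-h(\epsilon)$. Wyner and Ziv \cite{WZ} proved that the output
entropy of the BSC is a convex function of the entropy of its input bit.
Comparing this function with its chord gives
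\begin{equation}\label{eq:mgl}
1-H(Y_i\mid V)\ge p\,(1-H(X_i\mid V))
\end{equation}
for every $V$ such that $(V,X_i)$ is independent of the noise at $i$.
Replace the BSC, one coordinate at a time, by an erasure channel that
keeps the bit with probability $p$. Consider the expected number of
unerased outputs minus their entropy given the erasure pattern. Apply the
chain rule with the current coordinate last. By (\ref{eq:mgl}), no
replacement increases this quantity. Hence, by Lemma \ref{lem:ppz},
\[
n-H(\ve Y)\ge E[d_A]\ge(1-o(1))\,np^k/k.
\]
With (\ref{eq:fano}), this proves (\ref{eq:gap1}).

For (\ref{eq:gap2}), write bits as $\pm1$. Let $i$ take part in
$\Delta_i$ constraints. One of them, with scope $B$, is violated by
flipping $X_i$ with probability $\pi_i\ge(1-P_e/\epsilon)/\Delta_i$. Put
$B'=B\setminus\{i\}$. For $\ve z\in\{\pm1\}^{B'}$, let $f(\ve z)$ be the
value of $x_i$ that this constraint allows together with $\ve z$, if
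exactly one value is allowed. Otherwise let $f(\ve z)=0$. Then
$E[X_if(\ve X_{B'})]=\pi_i$. Define
\[
\psi(\ve y)\defeq\sum_{\ve z}f(\ve z)\prod_{j\in B'}\frac{\rho+z_jy_j}{2}.
\]
We have $|\psi|\le1$, because $|\rho+1|/2+|\rho-1|/2=1$. Given $\ve X$,
the factors are independent, and the $j$-th factor has mean $\rho$ if
$z_j=X_j$ and mean 0 otherwise. Therefore
\[
E[Y_i\,\psi(\ve Y)]=\rho^{|B|}\pi_i\ge\rho^k\pi_i.
\]
It follows that $|E[Y_i\mid\ve Y_{B'}]|$ has mean at least $\rho^k\pi_i$.
By convexity,
\[
1-H(Y_i\mid\ve Y_{B'})\ge\phi(\rho^k\pi_i).
\]
Expand $H(\ve Y)$ in a uniformly random order. Coordinate $i$ comes last
in $B$ with probability at least $1/k$, so
\begin{equation}\label{eq:pi}
n-H(\ve Y)\ge\frac1k\sum_{i=1}^n\phi(\rho^k\pi_i).
\end{equation}
The mean of $1/\Delta_i$ is at least $1/\Delta$. Convexity of $\phi$ and
(\ref{eq:fano}) now give (\ref{eq:gap2}). \hfill\qed
\end{theorem}

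\begin{remark}
Suppose that each coordinate of a code is a function of $k-1$ fixed other
coordinates, as in \cite{Maz}. The proof of (\ref{eq:pi}) then applies
with $\pi_i=1$, so the rate is at most $1-h(\epsilon)-\phi(\rho^k)/k$.
This equals the mutual information per symbol of a uniform even-weight
word of length $k$. It is therefore achieved by coding over such words,
and it is the exact BSC capacity of locally recoverable codes, linear or
not. The achievability part appears in \cite{Maz}. \hfill\qed
\end{remark}

\begin{remark}
Two ranges are left open. By (\ref{eq:gap1}), redundancy at most
$2h(\epsilon)$ requires $k\ge1/(2h(\epsilon))$. So the least sufficient
width lies between $\Omega(1/(\epsilon L))$ and the bound
(\ref{eq:width}), and we do not determine it further.

For fixed $\epsilon$ and $k\to\infty$, (\ref{eq:gap2}) gives a gap of at
least $\rho^{2k}e^{-o(k)}$ whenever $\Delta=e^{o(k)}$. This is the
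exponential order of Gallager's bound. For unrestricted $\Delta$ we have
proved only the weaker bound (\ref{eq:gap1}). \hfill\qed
\end{remark}

\section{Appendix}

\subsection{Preparation of the proof of Theorem \ref{th:bsc}}

In this subsection and the next, $\gamma$ is fixed and $\epsilon$ is
sufficiently small. Put
\[
u=\gamma/6,\qquad K=\left\lceil\sqrt{L/\ln L}\,\right\rceil,\qquad
M=K^{\lceil1/u\rceil}.
\]
Let $w$ be the least multiple of $K$ with $\epsilon w\ge27/u^2$, and put
\[
\omega=\epsilon w,\qquad k=\frac{2w}{K},\qquad
d=\left\lceil\frac{(1+2u)\omega L}{2\ln M}\right\rceil .
\]
As $\epsilon\to0$ we have $\omega\to972/\gamma^2$. Hence $k$ satisfies
(\ref{eq:width}).

Arrange $w^2$ bits in a $w\times w$ array, and call its rows and columns
{\em lines}. To each line $\lambda$ attach a $d\times w$ matrix
$A_\lambda$ over the integers modulo $M$. The {\em hash} of the line is
$A_\lambda\ve x_\lambda\bmod M$, where the bits are read as the integers
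0 and 1.

\begin{lemma}\label{lem:array}
The matrices can be chosen so that a uniformly random array is recovered,
from its BSC output and its $2w$ hashes, with failure probability at most
$w^{-6}$. \\
(Proof) Choose the matrices independently and uniformly. The decoder
selects the array closest to $\ve Y$ among those with the given hashes.
A failure requires an array $\ve x'\ne\ve X$ with the same hashes that is
at least as close to $\ve Y$ as $\ve X$ is.

Suppose that the differences between $\ve x'$ and $\ve X$ meet exactly
$a$ rows and $b$ columns. These span a rectangle. Put $s=(a+b)/2$ and
$\theta=s/w$. Then $1\le s\le w$ and
\begin{equation}\label{eq:area}
\epsilon ab\le\epsilon s^2=\omega s\theta\le\omega s .
\end{equation}
The number of rectangles with a given $s$ is at most $\binom{2w}{2s}$,
and $s$ takes fewer than $2w$ values.

Call a rectangle {\em heavy} if it contains more than $(1+u)\omega s$
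channel errors. By (\ref{eq:area}) and the Chernoff bound, a given
rectangle is heavy with probability at most $e^{-\omega sJ}$, where
\begin{align*}
J&=(1+u)\ln\frac{1+u}{\theta}-(1+u)+\theta\\
&\ge\frac{u^2}{3}+u\ln\frac1\theta\ \ge\ \frac{u^2}{3}\ln\frac e\theta .
\end{align*}
Here we used $(1+u)\ln(1+u)-u\ge u^2/3$ and $\ln(1/\theta)\ge1-\theta$.
Now $\omega u^2\ge27$ and $\binom{2w}{2s}\le(e/\theta)^{2s}$. Also,
$s\ln(ew/s)$ is increasing on $[1,w]$. Thus some rectangle is heavy with
probability at most
\[
\sum_s\left(\frac{s}{ew}\right)^{7s}\le2w(ew)^{-7}\le\frac{w^{-6}}{2}.
\]

Next fix $\ve X$ and a noise pattern with no heavy rectangle. Consider a
rectangle containing $t\le(1+u)\omega s$ errors. A competitor $\ve x'$
spanning it agrees with $\ve X$ outside it. So $\ve x'$ differs from
$\ve Y$ in at most $t$ positions inside it. The number of competitors is
at most
\[
\sum_{i\le t}\binom{ab}{i}\le\epsilon^{-t}(1+\epsilon)^{ab}
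\le e^{(1+u)\omega sL+\omega s}.
\]
On each of the $2s$ lines concerned, $\ve x'-\ve X$ has an entry $\pm1$.
The differences of the hashes on these lines are therefore uniform and
independent. They all vanish with probability
$M^{-2sd}\le e^{-(1+2u)\omega sL}$. By the union bound, the conditional
failure probability is at most
\[
\sum_s\left((2w)^2e^{\omega}\epsilon^{u\omega}\right)^s .
\]
We have $u\omega\ge27$, $\omega=O(1)$ and $w=\omega/\epsilon$. So the
expression in parentheses is at most $w^{-8}$, and the sum is at most
$w^{-6}/2$. The total failure probability, averaged over the matrices, is
at most $w^{-6}$. \hfill\qed
\end{lemma}

\subsection{Proof of Theorem \ref{th:bsc}}

Let $n\to\infty$ through multiples of $kw^2$. Divide the coordinates into
$n/w^2$ arrays, each with the matrices of Lemma \ref{lem:array}. Cut
every line into $K$ segments of length $w/K$. For a line $\lambda$, let
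$\ve y_j\in\{0,\ldots,M-1\}^d$ be the product, reduced modulo $M$, of the
$j$-th segment with the corresponding columns of $A_\lambda$. The hash of
the line is $\sum_j\ve y_j\bmod M$. Also fix four partitions of all $n$
coordinates into parts of size $k$, with the property in Lemma
\ref{lem:part}.

Let $\sigma(\ve x)$ consist of the signatures of all lines and the
parities of all $4n/k$ parts. Two segments contain $k$ coordinates. By
Lemma \ref{lem:gram}, every fiber of $\sigma$ is a $k$-local code in
which each coordinate takes part in at most $2K+4$ constraints. We show
that some fiber is both large and reliable.

{\em Number of fibers.} For small $\epsilon$ we have $d\le L$ and
$K^2\le L$. Hence
\[
\ln(dM^2)\le(1+\lceil1/u\rceil)\ln L\le(2/u)\ln L,
\]
and so $K^2\ln(dM^2)\le3L/u$. Also $\ln K\le u\ln M$. There are $2n/w$
lines. By (\ref{eq:count}), the natural logarithm of the number of
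fibers, divided by $n$, is at most
\begin{align*}
&\frac2w\left((1+u)\,d\ln M+\frac{3L}{u}\right)+\frac{4\ln2}{k}\\
&\qquad=\epsilon L\left((1+u)(1+2u)+\frac{6}{u\omega}+o(1)\right).
\end{align*}
Here $o(1)$ refers to $\epsilon\to0$. Since $6/(u\omega)\le u$ and
$u\le1/6$, this is at most $(1+5u)\epsilon L$. Moreover,
$\epsilon L\le h(\epsilon)\ln2$. So there are at most $2^{rn}$ fibers,
where $r\defeq(1+5u)h(\epsilon)$.

{\em Decoding.} Let $\ve X$ be uniform on $\{0,1\}^n$, and give the
decoder $\ve Y$ and $\sigma(\ve X)$. The signatures determine the hashes,
so each array can be decoded as in Lemma \ref{lem:array}. The arrays fail
independently. With probability tending to 1 as $n\to\infty$, the
resulting word is within distance $2w^{-6}n$ of $\ve X$.

Since $k\le w$, we have $4w^{-6}\le1/(16k^2)$. By Lemma \ref{lem:part},
at most one word within distance $2w^{-6}n$ of the result has the given
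parities. The decoder outputs that word. Its error probability $\eta_n$
tends to 0.

{\em Choice of the code.} The probability that $\ve X$ lies in a fiber
with fewer than $2^{(1-r)n}/4$ words is at most $1/4$. By Markov's
inequality, the probability that it lies in a fiber whose conditional
error probability exceeds $2\eta_n$ is at most $1/2$. Some fiber $C_n$
therefore has neither defect.

Conditioned on $C_n$, the word $\ve X$ is uniform on $C_n$, and
$\sigma(\ve X)$ is a constant known to the decoder. Thus $(C_n)$ is a
reliable sequence of $k$-local codes. Its rate is at least $1-r-2/n$, and
$r<(1+\gamma)h(\epsilon)$. \hfill\qed

\subsection{Proof of the upper bound in Theorem \ref{th:ue}}

We expurgate a sparse ensemble in the manner of \cite{Gal}, and evaluate
its exponent from the average weight distribution as in \cite{W}.
Replacing $k$ by $k-1$ if necessary, assume that $k$ is odd and large.
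Let $k$ divide $n$, and put $m=\lfloor(1-R)n\rfloor$. Take the $4n/k$
parity checks of four random partitions into parts of size $k$. Add
$m-4n/k$ independent rows, each the sum modulo 2 of $k$ independent
uniform unit vectors. The code has row weight $k$ and rate at least $R$.

Put $b(\ell)=(1+(1-2\ell)^k)/2$. A word of weight $\ell n$ satisfies an
added row with probability $b(\ell)$. A word with i.i.d. bits of mean
$\ell$ satisfies the checks of one partition with probability
$b(\ell)^{n/k}$, and it has weight exactly $\ell n$ with probability at
least $1/(n+1)$. So the number $A_{\ell n}$ of codewords of weight
$\ell n$ satisfies
\begin{equation}\label{eq:spec}
E[A_{\ell n}]\le(n+1)^4\binom{n}{\ell n}b(\ell)^m .
\end{equation}

Fix $0<\delta_1<\epsilon$ with $h(\delta_1)<1-R$. We claim that, for
large $k$,
\[
h(\ell)+(1-R)\log b(\ell)<0\quad
\mbox{on }\left[\tfrac1{16k^2},\delta_1\right].
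\]
Indeed, $b(\ell)\le(1+e^{-2k\ell})/2$, and there are three ranges.
\begin{itemize}
\item For $\ell\le1/k$, we have $-\log b(\ell)=\Omega(k\ell)$, while
$h(\ell)=O(\ell\log k)$.
\item For $1/k\le\ell\le k^{-1/2}$, we have $-\log b(\ell)=\Omega(1)$,
while $h(\ell)\to0$.
\item For $k^{-1/2}\le\ell\le\delta_1$, we have $-\log b(\ell)\to1$
uniformly, while $h(\ell)\le h(\delta_1)$.
\end{itemize}
By (\ref{eq:spec}) and Lemma \ref{lem:part}, the minimum distance exceeds
$\delta_1n$ with probability at least $1/2-o(1)$.

For $\ell\ge\delta_1$, (\ref{eq:spec}) and Hoeffding's inequality bound
the expected contribution of weight $\ell n$ to $P_U$ by
\[
(n+1)^42^{-m}\exp\!\left(n\left[\max\{0,1-2\ell\}^k
-2(\ell-\epsilon)^2\right]\right).
\]
Here we used that $k$ is odd. If $\ell\ge\epsilon-1/k$, the square
bracket is at most $(\rho+2/k)^k\le e^{2/\rho}\rho^k$. Otherwise it is at
most $(1-2\delta_1)^k-2/k^2$, which is negative for large $k$.

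By Markov's inequality, the total contribution of the weights
$\ell\ge\delta_1$ is at most four times its mean with probability at
least $3/4$. For large $n$, some code satisfies both this bound and the
bound on the minimum distance. For that code,
\[
\frac1n\log P_U\le-(1-R)+e^{2/\rho}\rho^k\log e+o(1).
\]
This is the upper bound in (\ref{eq:exp}). \hfill\qed

\end{document}
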